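# A first-order equivalence between outlier detection and generalized closeness testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—In *outlier detection*, all but at most $b$ of $m$ independent sources share one unknown distribution, and the task is to find the exceptions. In *generalized closeness testing*, a short sequence is compared with a long reference sequence that is known to be clean. We show that for every family of distributions and every notion of distance, when $b=o(m)$ and the sample size grows, the two problems have the same sample complexity up to a factor $1+o(1)$. Here a detector may make a number of mistakes that is a vanishing fraction of the number of outliers. It makes none, with high probability, if the test misses with probability $o(1/b)$. We also determine, up to constants and for all $1\le b<m/2$, the sample complexity of exact outlier detection on $k$ symbols at $\ell_1$ distance $\delta\le1/6$. It does not depend on $b$. Our reductions take exponential time. If learning parity with low noise is hard, every efficient general reduction must lose a factor of nearly $b$ when $b$ is polynomially large.**

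## I. Introduction

Let $p_1,\ldots,p_m$ be unknown distributions. All but at most $b$ of them equal a *typical* distribution $p$, and the rest are *outliers* that are far from $p$. We observe a *stream* of $n$ samples from each and wish to identify the outliers.

If a genie supplied a clean reference sequence of about $mn$ samples from $p$, we could compare each stream with it by a closeness test for unequal lengths. Without the genie the task is circular: finding the outliers requires a clean reference, and cleaning the reference requires knowing the outliers. A closeness test promises nothing once a single foreign sample enters its reference.

Acharya, Jafarpour, Orlitsky, and Suresh [1] broke the circle by pooling about $m/b$ random streams, which are likely to be all typical. Their upper bound therefore rests on a reference of length $mn/b$, while their lower bound allows length $mn$. When a constant fraction of the streams are outliers, their detector gains nothing from having many streams.

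We ask what the missing genie really costs, and give three answers.

- **In samples, it costs nothing to first order.** For $b\le(1/2-\theta)m$, any closeness test with lengths $((m-b)n,n)$ yields a detector with $(1+\theta)n+O_\theta(1)$ samples per stream. Up to an event of vanishing probability, its mistakes are on average within a constant factor of the genie's. The test is used as a black box, the alphabet is arbitrary, and the outliers may all differ.
- **The optimal rate on $k$ symbols is free of $b$.** For $\ell_1$ distance $\delta\le 1/6$ and every $1\le b<m/2$, the sample complexity has order
$$n^*\stackrel{\text{def}}{=}\Big(\frac{k^2\log m}{m\delta^4}\Big)^{1/3}+\frac{\sqrt{k\log m}}{\delta^2}+\frac{\log m}{\delta^2}.$$
This closes the gap left in [1].
- **In computation, the cost is real.** There is a model with an efficient closeness test in which efficient detection needs nearly $b$ samples per stream, assuming that low-noise parity learning is hard. Without a time limit, $O(\log 2b)$ samples suffice.

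## II. Related work

### A. Universal outlier detection

Li, Nitinawarat, and Veeravalli [2] studied error exponents on a fixed alphabet; see [3] for recent work in that direction. For $k$ symbols and $b\le m/12$, [1] proved the bounds
$$O\Big(\Big(\frac{k^{2/3}b^{1/3}\log k}{\delta^2m^{1/3}}+\frac{\sqrt{k\log k}}{\delta^2}\Big)\log m\Big)\quad\text{and}\quad\Omega\Big(\Big(\frac{k}{m\delta^2}\Big)^{2/3}+\frac{\sqrt k}{\delta^2}\Big).$$

Kumar, Pote, and Scarlett [4, 5] obtained rates that are tight up to logarithms when all outliers share one distribution. Ndaoud [6] showed that a genie-aided bound is sharp for two-component Gaussian mixtures. These results analyze statistics designed for the model at hand. We know of no earlier reduction that matches the genie in an arbitrary model.

### B. Closeness testing

Sublinear closeness tests originate in [7], and the optimal rate for equal lengths is in [8]. After [1], the trade-off for unequal lengths was settled in [9, 10], and its dependence on the error probability in [11].

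### C. Techniques

Running a learner on every candidate labeling or subset, and then validating the results, is used in [12, 13]. Our rule for choosing a winner from pairwise comparisons is Birgé's [14]. Our greedy selection of essential streams is in the spirit of the container method [15] and of the fragments of Park and Pham [16]. The new step is a comparison that charges each candidate for the disputed streams that its test cannot do without.

## III. Notation and mathematical model

Logarithms are natural, and $\triangle$ denotes symmetric difference. A *model* consists of a set $\mathcal P$ of distributions on a measurable space and, for each $p\in\mathcal P$, a set of distributions declared *far* from $p$. The *$\ell_1$ model* has all distributions on $[k]$, with $q$ far from $p$ if $\|p-q\|_1\ge\delta$.

**Closeness testing:** An $(n_1,n_2)$ test $T$ maps a reference $X^{n_1}$ and a sequence $Y^{n_2}$ to `same` or `diff`. In the second case we say that it *rejects* $Y^{n_2}$. It has *errors* $(\alpha,\beta)$ if, for independent $X^{n_1}\sim p\in\mathcal P$ and $Y^{n_2}\sim q$,
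$$\Pr(\texttt{diff})\le\alpha\ \text{ when }q=p,\qquad \Pr(\texttt{same})\le\beta\ \text{ when $q$ is far from $p$}.$$

**Outlier detection:** An *instance* has a set $S\subseteq[m]$ with $|S|\le b$, possibly empty, and a distribution $p\in\mathcal P$. We have $p_i=p$ for $i\notin S$, and $p_i$ is far from $p$ for $i\in S$. All samples are independent. A detector knows $b$ and outputs a set $\hat S$.

The *error* of a detector is the supremum of $\Pr(\hat S\ne S)$ over instances. A sequence of detectors is *consistent* if, for every $\epsilon>0$,
$$\Pr(|\hat S\triangle S|>\epsilon|S|)\to0$$
uniformly over instances. A *candidate* is any set $A\subseteq[m]$ with $|A|\le b$.

## IV. Results

### A. Upper bounds

With a clean reference, testing every stream makes at most $m\alpha+|S|\beta$ mistakes in expectation. Our main theorem recovers this guarantee without the reference.

*Theorem 1:* For every $\theta\in(0,1/2)$ there are constants $C,c>0$ with the following property. Let $b\le(1/2-\theta)m$, and let $T$ be an $((m-b)n,n)$ test with errors $(\alpha,\beta)$ in any model. Then OUTLIER DETECTOR uses at most $(1+\theta)n+C$ samples per stream, and for every instance and every $x\ge1$,
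$$\Pr\big(|\hat S\triangle S|\ge x\big)\le C\,\frac{m\alpha+|S|\beta}{x}+Cm^{-c}.$$

The detector reads the samples only by calling $T$. The proof uses only the errors of $T$ on the instance at hand, so instance-dependent guarantees for $T$ carry over.

*Corollary 2:* Consider any sequence of models with $m\to\infty$, $n\to\infty$, and $1\le b=o(m)$. The following are equivalent.

1. There are consistent detectors with $(1+o(1))n$ samples per stream.
2. For some $n'=(1+o(1))n$, there are $(mn',n')$ tests with $\alpha=o(1/m)$ and $\beta=o(1)$.

If these tests have $\beta=o(1/b)$, then the detectors can be chosen to have error $o(1)$.

Exact recovery does need some further condition on $\beta$. If $p$ is the constant $0$ and the outliers are fair bits, then $\alpha=0$ and $\beta=2^{-n}$ are achievable. With $(1-\Omega(1))\log_2b$ samples, many outliers show only zeros.

If a constant factor is acceptable, a much simpler detector covers all $b<m/2$.

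*Theorem 3:* Let $b<m/2$ and let $r\ge3$ be an integer. An $((m-b)n,n)$ test with errors $(\alpha,\beta)$ yields a detector with $(r+1)n$ samples per stream and error at most
$$r(m\alpha+b\beta)+32(2/m)^{r-2}.$$

*Corollary 4:* In the $\ell_1$ model with $1\le b<m/2$, error $1/3$ is achievable with $O(n^*)$ samples per stream.

### B. Lower bounds

The converse reduction is that of [1], with a random placement that gains a factor $m$ in $\alpha$.

*Lemma 5:* In any model with $b\ge1$, a detector with $n$ samples per stream and error $\epsilon$ on instances with $|S|\le1$ yields an $((m-1)n,n)$ test with errors $(\epsilon/m,\epsilon)$.

*Theorem 6:* In the $\ell_1$ model with $k\ge2$, $\delta\le1/6$, and $1\le b<m/2$, every detector with error at most $1/3$ uses $\Omega(n^*)$ samples per stream.

For the computational bound, define the *parity model* as follows. For $z\in\mathbb F_2^d$, let $p_z$ be the law of $(v,\langle v,z\rangle)$ with $v$ uniform in $\mathbb F_2^d$. The typical distribution is some $p_z$, and outliers are uniform on $\mathbb F_2^{d+1}$. *Learning parity with noise* (LPN) at rate $\nu\le1/2$ asks for $z$, given samples of $p_z$ whose last bits are flipped independently with probability $\nu$.

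*Theorem 7:* Consider the parity model with $m=4d$ and $1\le b<m/2$.

1. For every $n$ there is a polynomial-time $(2d,n)$ test with errors $(0,2^{-d}+2^{-n})$.
2. A detector with error at most $1/3$ and $n\le b/(32d\nu)$ samples per stream yields, with polynomial overhead, an algorithm that solves LPN at rate $\nu$ with probability at least $1/2-2^{-d}$.

For large $d$, Theorem 3 and part 1 give a detector with $O(\log 2b)$ samples. Under the standard assumption that LPN at rate $d^{\gamma-1}$ is hard for each fixed $\gamma\in(0,1)$, efficient detectors need more than $bd^{-\gamma}/32$ samples. Thus for polynomially large $b$, the factor $b$ lost in [1] is essentially unavoidable for efficient general reductions. We claim no such hardness for the $\ell_1$ model.

## V. Ancillary results

Our bounds are affine in $\alpha$ and $\beta$. If $T$ is randomized, we draw its coins once, use them in every call, and condition on them. In the proofs, $|S|\beta$ only bounds the sum of the outliers' miss probabilities, so we may average over the coins afterwards. Hence we treat $T$ as deterministic.

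### A. A simple detector

We first prove Theorem 3. Divide each stream into blocks $0,1,\ldots,r$ of length $n$. For a candidate $A$, form a reference from the blocks $0$ of streams outside $A$. Say that $A$ *passes* if, for each $h\in[r]$, the streams whose block $h$ is rejected are exactly those in $A$. Output a largest passing candidate, or $\emptyset$ if there is none.

The set $S$ fails to pass with probability at most $r(m\alpha+b\beta)$.

Now let $A\ne S$ be a candidate with $|A|\ge|S|$. Put $m'=m-|S|$ and $t=|A\setminus S|$, so that $1\le t\le b<m'$. Given the reference, the answers on the typical streams are i.i.d. Any specified pattern with $t$ rejections therefore has probability at most $\binom{m'}t^{-1}$, and $A$ passes with probability at most $\binom{m'}t^{-r}$.

Let $t'=\min(t,m'-t)\geq1$. We have $|S\setminus A|\le t$ and $|S\cap A|\le b-t<m'-t$, so one of these two sets has size at most $t'$. Since $|S|\le m'$, there are at most $(t'+1)\binom{m'}{t'}$ choices for $S\cap A$. Using $\binom{m'}{t'}\ge m'$ and $\binom{m'}{t'}\ge(m'/t')2^{t'-1}$, the probability that some such $A$ passes is at most
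$$2\sum_{1\le t'\le m'/2}(t'+1)\binom{m'}{t'}^{2-r}\le2(m')^{2-r}\sum_{t'\ge1}t'(t'+1)2^{1-t'}=32(m')^{2-r}.$$
As $m'>m/2$, the theorem follows. ∎

### B. Two inequalities

The first is a standard fact: conditioning on an event that is not too rare cannot suppress many independent events.

*Lemma 8:* Let $D_1,\ldots,D_N$ be independent events. Let $\mathcal A$ be an event of positive probability with $\Pr(D_i\mid\mathcal A)\le\Pr(D_i)/2$ for all $i$. Then
$$\sum_i\Pr(D_i)\le8\log\frac1{\Pr(\mathcal A)}.$$

*Proof:* Let $Z$ count the $D_i$ that occur, and let $\mu=\mathbb EZ$. By Jensen's inequality and independence,
$$\Pr(\mathcal A)e^{-\mu/2}\le\mathbb Ee^{-Z}\le e^{-(1-1/e)\mu}.$$
The claim follows because $1/2-1/e>1/8$. ∎

*Lemma 9 (Loomis–Whitney [17]):* Let $y_1,\ldots,y_{s+1}$ be independent and uniform on a finite set. If the event $E_h$ does not depend on $y_h$ for each $h$, then
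$$\Pr\Big(\bigcap_{h=1}^{s+1}E_h\Big)\le\prod_{h=1}^{s+1}\Pr(E_h)^{1/s}.$$

## VI. First-order optimal outlier detector

### A. Outline

The simple detector spends separate blocks on the reference and on validation. With only $(1+\theta)n$ samples, the same data must serve both purposes.

A wrong candidate $A$ accuses a set $U=A\setminus S$ of $t$ typical streams, and trusts a set $V=S\setminus A$ of outliers. A screening step first ensures that $t/m$ is small.

The accused streams are absent from the reference of $A$, so they are fresh data for its test. We test several overlapping portions of each one. A typical stream then fails all its tests with probability about $(t/m)^{1+1/s}$, for a constant $s$. This pays for the union bound over $U$, but leaves far too little for the union bound over $V$.

We therefore remove from the reference of $A$ as much of $V$ as we can. Only the remaining, *essential*, streams enter the union bound. In the same way we remove as much of $U$ as we can from the reference of $S$, and we favor the candidate with fewer essential streams.

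For $A$ to win while relying on many outliers, many streams of $U$ must be essential to $S$. We show that each of these costs a further factor $t/m$, even jointly with failing its tests. This pays for the essential outliers.

### B. The algorithm

Throughout this section, $C$ denotes constants that depend only on $\theta$. We assume that $m$ is large in terms of $\theta$, since otherwise Theorem 1 is trivial.

We cut streams into *pieces* of equal length and give every piece an independent uniform tag in $[0,1]$. A set of pieces is passed to $T$ by concatenating them in tag order and truncating to the required length. Thus the answer of $T$ depends only on two unordered sets of pieces. Pieces of typical streams are i.i.d. and almost surely distinct.

**Screening.** This step has constants $\eta,L,\kappa$, chosen below in that order, and $J=\lceil\theta L/2\rceil\le\theta L$. Cut each stream into $L+J$ pieces of length $\lceil n/L\rceil$.

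For a candidate $A$, the first $L$ pieces of the streams outside $A$ form the reference. Their last $J$ pieces form the *pool*. A stream is *flagged* if all $L$-subsets of its pieces are rejected. Call $A$ *admissible* if

- all but at most $\eta m/2$ streams of $A$ are flagged, and
- at most $\kappa m^L$ of the $L$-subsets of the pool are rejected.

**Good sets.** Let $s=\lceil2/\theta\rceil$, $a=s+2$, and $\lambda=1/(4s)$. Cut the same streams anew, each into $a$ pieces of length $\lceil n/s\rceil$. Write $\langle A\rangle$ for the set of pieces of the streams in $A$.

For a set $H$ of held-out pieces, let $T_H$ be the test whose reference consists of the pieces outside $H$. It *flags* a stream if it rejects all $s$-subsets of that stream's pieces. A set $H\supseteq\langle A\rangle$ is *$(A,w)$-good* if

- `G1`: at least $(m-b)s$ pieces lie outside $H$, so that $T_H$ is defined, and $|H\setminus\langle A\rangle|\ge m/4$;
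- `G2`: $T_H$ flags all but at most $w$ streams of $A$;
- `G3`: $T_H$ rejects at most $(w+1)m^{s-1}$ of the $s$-subsets of $H\setminus\langle A\rangle$.

Let $W$ contain each piece independently with probability $1/a$. We write $\Pr_W$ for probability over $W$ with the data fixed. The detector can compute such probabilities by enumeration.

The size of $W\setminus\langle A\rangle$ is binomial with mean $m-|A|>m/2$. With probability at least $3/4$ it lies between half and twice its mean, and then $\langle A\rangle\cup W$ satisfies `G1`. We can therefore define
$$w(A)=\min\big\{w\in\mathbb Z_{\ge0}:\Pr\nolimits_W(\langle A\rangle\cup W\text{ is }(A,w)\text{-good})\ge1/2\big\}.$$
For a set $Y$ of pieces, let
$$g_A(Y)=\Pr\nolimits_W\big(\langle A\rangle\cup Y\cup W\text{ is }(A,w(A))\text{-good}\big).$$

**Essential streams.** Let $U$ be a set of streams disjoint from $A$. Start with $Y=\emptyset$ and scan the streams $i\in U$ in increasing order. If
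$$g_A(Y\cup\langle i\rangle)\ge2^{-a}g_A(Y),$$
add $\langle i\rangle$ to $Y$. Otherwise leave $Y$ unchanged and call $i$ *essential*. Let $\operatorname{ess}(A,U)$ be the number of essential streams. At the end of the scan,
$$g_A(Y)\ge2^{-a|U|-1}.\tag{1}$$

> **Algorithm OUTLIER DETECTOR**
>
> **Input:** the streams, $T$, $b$, and $\theta$. **Output:** $\hat S$.
>
> 1. List the admissible candidates. If there are none, output $\emptyset$.
> 2. For admissible $A,B$, compute
> $$\varphi(A,B)=\operatorname{ess}(A,B\setminus A)+2w(A)+\lambda|B\setminus A|.$$
> Say that $B$ *challenges* $A$ if $\varphi(B,A)\le\varphi(A,B)$.
> 3. Let $R(A)$ be the largest $|A\triangle B|$ over admissible $B$ that challenge $A$.
> 4. Output an admissible $A$ that minimizes $R(A)$.

Each of the two cuttings uses at most $(1+\theta)n+C$ samples. The analysis does not need them to be independent.

### C. Analysis of the comparisons

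We first show that the true set has a small penalty.

*Lemma 10:* $\mathbb E\,w(S)\le C(m\alpha+|S|\beta)$.

*Proof:* Let $H=\langle S\rangle\cup W$. If `G1` fails, put $Z=0$. Otherwise let $Z$ be the number of unflagged streams of $S$, plus $m^{1-s}$ times the number of rejected $s$-subsets of $H\setminus\langle S\rangle$.

Given the tags and the positions in $W$, the reference is i.i.d. from $p$ and independent of the samples in $H$. Hence
$$\mathbb EZ\le\binom as|S|\beta+m^{1-s}(am)^s\alpha.$$
Let $\bar Z=\mathbb E_WZ$. By Markov's inequality, with probability at least $1/2$ over $W$, both `G1` and $Z\le4\bar Z$ hold. In that case $H$ is $(S,\lfloor4\bar Z\rfloor)$-good. So $w(S)\le4\bar Z$. ∎

The next lemma is the core of the proof.

*Lemma 11:* There is $\eta=\eta(\theta)>0$ such that, with probability at least $1-Cm^{-2\lambda}$, every candidate $A$ with $1\le|A\setminus S|\le\eta m$ satisfies
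$$\varphi(A,S)>\operatorname{ess}(S,A\setminus S)+2\lambda|A\setminus S|.$$

*Proof:* We take $\eta\le1/(64as)$. The constants $C$ in this proof do not depend on $\eta$.

*Step 1: removing the inessential outliers.* Suppose that $A$ violates the inequality. Put
$$U=A\setminus S,\quad V=S\setminus A,\quad t=|U|,\quad\tau=t/m,\quad j=\operatorname{ess}(S,U),\quad w=w(A).$$
Let $V_1$ be the set of essential streams in the scan that defines $\operatorname{ess}(A,V)$, and let $v=|V_1|$. The violation says that
$$v+2w+\lambda|V|\le j+2\lambda t.\tag{2}$$
Since $j\le t$, we get $v\le2t$, $w\le t$, and $|V|\le8st$.

By (1), with probability at least $2^{-8ast-1}$ over $W$, the set
$$H=\langle A\rangle\cup\langle V\setminus V_1\rangle\cup W=\langle U\rangle\cup\langle S\setminus V_1\rangle\cup W$$
is $(A,w)$-good. Let $H_0=H\setminus\langle S\rangle$ be its typical pieces. Whenever $H$ is good, the following four statements hold.

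- (i) $T_H$ is defined and $|H_0|\ge m/8$.
- (ii) $T_H$ rejects at most $(2+a^s)tm^{s-1}$ of the $s$-subsets of $H_0$.
- (iii) $T_H$ flags at least $t-w$ streams of $U$.
- (iv) $\operatorname{ess}(S,U)\ge j$.

Statement (i) follows from `G1`, because $H\setminus\langle A\rangle$ contains at most $a|V|\le m/8$ outlier pieces. For (ii), `G3` covers the subsets that avoid $\langle U\rangle$, and at most $at(am)^{s-1}$ subsets meet $\langle U\rangle$. Statement (iii) follows from `G2`, and (iv) holds by definition.

For fixed $(U,V_1,j,w)$, let $\mathcal E$ be the event that (i)–(iv) hold, over both the data and $W$. This event does not refer to $V\setminus V_1$. We claim that
$$\Pr(\mathcal E)\le C^t\,\tau^{\,j+(1+1/s)(t-w)}.\tag{3}$$

*Step 2: conditioning.* Condition on the outlier streams, on $W\cap\langle S\rangle$, on the unordered set of all typical pieces, and on the unordered set $H_0$. This fixes $T_H$ and determines whether (i) and (ii) hold. Assume that they do.

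The conditioning also fixes $w(S)$ and the function $g_S$. Indeed, the definition of an $(S,w)$-good set never uses the grouping of the typical pieces into streams.

By exchangeability, the $at$ pieces of $U$ are now a uniformly random list of distinct elements of $H_0$. Since $at\le|H_0|/2$, each such list has probability at most $(2/|H_0|)^{at}$. At the cost of a factor $2^{at}$, we may therefore draw these pieces independently and uniformly from $H_0$. The scan that defines $\operatorname{ess}(S,U)$ still makes sense for such lists. We regard an $s$-tuple with a repeated piece as not rejected.

*Step 3: one stream.* Fix the streams of $U$ scanned so far, and hence the current set $Y$. Let $y_1,\ldots,y_a$ be the pieces of the next stream.

By (i) and (ii), $s$ independent pieces are rejected with probability at most $C\tau$. Let $F_h$ be the event that all $s$-subsets of the $s+1$ pieces other than $y_h$ are rejected. Lemma 9 gives
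$$\Pr(F_h)\le C\tau^{1+1/s}.$$
A flagged stream satisfies $F_h$ for every $h$.

Put $Y_h=Y\cup\{y_1,\ldots,y_h\}$, and let $B_h$ be the event that
$$g_S(Y_{h-1})\ge2^{-at-1}\quad\text{and}\quad g_S(Y_h)<g_S(Y_{h-1})/2.$$
An essential stream satisfies some $B_h$: take the first $h$ at which $g_S$ drops by more than half.

To bound $\Pr(B_h)$, fix a set $Y'$ with $g_S(Y')\ge2^{-at-1}$. Let $W'$ be an independent copy of $W$, and let $\mathcal A$ be the event that $\langle S\rangle\cup Y'\cup W'$ is $(S,w(S))$-good. For every piece $y$,
$$\Pr(y\in W'\mid\mathcal A)=\frac1a\cdot\frac{g_S(Y'\cup\{y\})}{g_S(Y')}.$$
By Lemma 8, at most $8a(at+1)$ pieces $y$ satisfy $g_S(Y'\cup\{y\})<g_S(Y')/2$.

It follows that, given all pieces of the stream except $y_h$, the event $B_h$ has probability at most $Ct/|H_0|\le C\tau$. The event $F_h$ does not depend on $y_h$, so $\Pr(B_h\cap F_h)\le C\tau^{2+1/s}$. Summing over $h$, the next stream is

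- flagged with probability at most $C\tau^{1+1/s}$,
- essential with probability at most $C\tau$,
- both flagged and essential with probability at most $C\tau^{2+1/s}$.

These bounds hold for every history. There are at most $4^t$ ways to specify $j$ essential streams and $t-w$ flagged streams. Multiplying along the scan proves (3).

*Step 4: the union bound.* A violation produces a tuple $(U,V_1,j,w)$ with $v+2w\le j+2\lambda t$ and $\Pr_W(\mathcal E)\ge2^{-8ast-1}$. By Markov's inequality, for a fixed tuple the latter has probability at most the right side of (3), with a larger $C$.

For each $t$, there are at most $(e/\tau)^t$ sets $U$ and at most $C^t$ triples $(j,v,w)$. The number of sets $V_1$ of size $v$ is at most
$$m^v/v!=\tau^{-v}t^v/v!\le e^t\tau^{-v}.$$
The total exponent of $\tau$ is therefore
$$j+(1+1/s)(t-w)-t-v\ \ge\ t/s+(j-v-2w)\ \ge\ 2\lambda t.$$
So a violation has probability at most
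$$\sum_{1\le t\le\eta m}\big(C(t/m)^{2\lambda}\big)^t.$$
Choose $\eta$ so that $C\eta^{2\lambda}\le1/2$. The sum is then at most $\sum_{t\ge1}2^{1-t}C(t/m)^{2\lambda}=O(m^{-2\lambda})$. ∎

### D. Analysis of the screening

With $\eta$ now fixed, we exclude the candidates that Lemma 11 does not cover.

*Lemma 12:* There are $L$ and $\kappa$, depending only on $\theta$, such that:

1. $S$ is inadmissible with probability at most $C(m\alpha+|S|\beta)/m$.
2. With probability at least $1-(2/e)^m$, every admissible $A$ has $|A\setminus S|\le\eta m$.

*Proof:* For $S$ the reference is clean. The expected number of unflagged outliers is at most $4^L|S|\beta$, and the expected number of rejected pool subsets is at most $(Jm)^L\alpha$. Markov's inequality gives part 1 for any constants $L$ and $\kappa$.

For part 2, fix $A$ with $|A\setminus S|>\eta m$ and condition on its reference. It suffices to show that $A$ is admissible with probability at most $e^{-m}$.

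At least $m-2b\ge2\theta m$ typical streams lie outside $A$. So the pool contains $N\ge2\theta mJ\ge\theta^2mL$ typical pieces, which are i.i.d. and independent of the reference. Let $\mathcal A$ be the event that at most $\kappa m^L$ of their $L$-subsets are rejected. This event is symmetric in the $N$ pieces, and admissibility implies it. We may thus assume that $\Pr(\mathcal A)>e^{-m}$.

We show that a fresh typical stream is then rarely flagged. Define
$$f(y_1,\ldots,y_h)=\frac{\Pr(\mathcal A\mid\text{the first $h$ of the $N$ pieces are }y_1,\ldots,y_h)}{\Pr(\mathcal A)}.$$
Scan the $L+J$ pieces of the fresh stream. Keep a piece if appending it to the kept list leaves $f$ at least half its previous value, and discard it otherwise. Stop once $L$ pieces are kept.

At every step, the conditional probability of $\mathcal A$ given the kept list is at least $2^{-L}e^{-m}\ge e^{-2m}$. Let $D$ be the set of pieces that would be discarded next. Given the kept list, further conditioning on $\mathcal A$ at least halves the probability that any one of the remaining pool pieces lies in $D$. There are at least $N/2$ of them, so Lemma 8 gives
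$$\Pr(D)\le\frac{32m}N\le\frac{16}{\theta J}.$$
The expected number of discards is thus at most $2L\cdot16/(\theta J)\le64/\theta^2$. Except with probability $64/(\theta^2J)$, there are at most $J$ discards, and we keep $L$ pieces with $f\ge2^{-L}$.

For any fixed $L$ positions in the fresh stream, the probability that their pieces are rejected and have $f\ge2^{-L}$ is at most
$$2^L\,\mathbb E[f\cdot\mathbf 1_{\text{rejected}}]=2^L\Pr(\text{the first $L$ of the $N$ pieces are rejected}\mid\mathcal A)\le\frac{2^L\kappa m^L}{\binom NL}\le\kappa\Big(\frac2{\theta^2}\Big)^L.$$
There are at most $4^L$ choices of positions. Hence a fresh typical stream is flagged with probability at most
$$\pi=\frac{64}{\theta^2J}+\kappa\Big(\frac8{\theta^2}\Big)^L.$$
Choose $L$ large and then $\kappa$ small, so that $\pi\le e^{-4/\eta}$.

The streams of $A\setminus S$ are independent of the reference and of each other. Admissibility requires more than $\eta m/2$ of them to be flagged. This has probability at most $2^m\pi^{\eta m/2}\le e^{-m}$. ∎

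### E. Proof of Theorem 1

Suppose that $S$ is admissible and that the conclusions of Lemma 11 and Lemma 12(2) hold. Let an admissible $A$ challenge $S$, and put $t=|A\setminus S|\le\eta m$. Then
$$\varphi(A,S)\le\varphi(S,A)=\operatorname{ess}(S,A\setminus S)+2w(S)+\lambda t.$$
If $t\ge1$, Lemma 11 gives $\lambda t\le2w(S)$, and this is trivial if $t=0$. Moreover,
$$\lambda|S\setminus A|\le\varphi(A,S)\le t+2w(S)+\lambda t.$$
So $|A\triangle S|\le Cw(S)$, and hence $R(S)\le Cw(S)$.

One of $S$ and $\hat S$ challenges the other. Therefore
$$|\hat S\triangle S|\le\max(R(S),R(\hat S))=R(S)\le Cw(S).$$
By Lemma 10 and Markov's inequality,
$$\Pr(|\hat S\triangle S|\ge x)\le C(m\alpha+|S|\beta)\Big(\frac1x+\frac1m\Big)+Cm^{-2\lambda}+(2/e)^m.$$
We may assume $x\le m$, and the theorem follows. ∎

## VII. Sample complexity of outlier detection

### A. Proof of Corollary 2

A consistent detector has error $o(1)$ on instances with $|S|\le1$. So statement 1 implies statement 2 by Lemma 5.

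Conversely, put $n''=\lceil mn'/(m-b)\rceil=(1+o(1))n$. An $(mn',n')$ test is also an $((m-b)n'',n'')$ test, by ignoring extra samples. Theorem 1 with $x=\max(1,\epsilon|S|)$ gives
$$\Pr(|\hat S\triangle S|>\epsilon|S|)\le C(m\alpha+\beta/\epsilon)+Cm^{-c}.$$
Let $\theta\to0$ slowly enough that $C=o(n)$, $C(m\alpha+\beta)\to0$, and $Cm^{-c}\to0$. This proves statement 1. If $b\beta\to0$, also require $Cb\beta\to0$ and take $x=1$. ∎

### B. Proof of Corollary 4

We use [11, Theorem 1.5]. It states that, for an absolute constant $C$, there is an $(O(n_1+n_2),O(n_2))$ test with errors $(\epsilon,\epsilon)$ in the $\ell_1$ model whenever
$$n_2\ge\frac C{\delta^2}\Bigg(k\sqrt{\frac{\log(1/\epsilon)}{\min(k,n_1)}}+\log\frac1\epsilon\Bigg).$$
Take $n_1=mn_2$ and $\epsilon=1/(200m)$. The condition then holds for some $n_2=O(n^*)$. Since $m-b>m/2$, this gives an $((m-b)n,n)$ test with $n=O(n^*)$. As $m\ge3$, Theorem 3 with $r=16$ gives error at most $0.12+32(2/3)^{14}<1/3$. ∎

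## VIII. Lower bounds

### A. Proof of Lemma 5

Split the reference into $m-1$ streams and insert $Y^n$ at a uniformly random position $I$. Answer `diff` exactly when the detector outputs $\{I\}$.

If $q$ is far from $p$, this happens with probability at least $1-\epsilon$. If $q=p$, the detector's output is independent of $I$ and is nonempty with probability at most $\epsilon$. It therefore equals $\{I\}$ with probability at most $\epsilon/m$. ∎

### B. Proof of Theorem 6

Lemma 5 gives an $(mn,n)$ test with errors $(1/(3m),1/3)$. If an event has probability at most $1/(3m)$ under $P_0$ and at least $1/2$ under $P_1$, then data processing gives
$$D(P_1\|P_0)\ge\tfrac12\log(3m)-\log2\ge\tfrac13\log m.\tag{4}$$
We apply this to three standard constructions.

First, take $p=(\frac12,\frac12)$ and $q=(\frac{1+\delta}2,\frac{1-\delta}2)$. The divergence is at most $n\delta^2$, so $n=\Omega(\log m/\delta^2)$.

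Second, following [18], let $p$ be uniform on $k_0=2\lfloor k/2\rfloor$ symbols. Let $q$ give each pair of symbols the probabilities $(1\pm\delta)/k_0$, in an independent random order. For the resulting mixture,
$$1+\chi^2(P_1\|P_0)\le\cosh(2n\delta^2/k_0)^{k_0/2}\le e^{n^2\delta^4/k_0}.$$
Since $D\le\log(1+\chi^2)$, we get $n=\Omega(\sqrt{k\log m}/\delta^2)$.

It remains to prove $mn^3=\Omega(k^2\log m/\delta^4)$. If $k<4000mn$, this follows from the second bound. Otherwise we use the heavy and light symbols of [10, 11].

Put $k'=k-1$, $M=20mn$, and $\rho=M/k'\le1/100$. One symbol has weight $1$ in both $p$ and $q$. Each other symbol is independently chosen as follows.

- With probability $\rho$ it is *heavy*, with weight $1/M$ in both.
- Otherwise it is *light*, with weight $6\delta/k'$ in $p$ and $6\xi\delta/k'$ in $q$. Under $P_0$, $\xi=1$. Under $P_1$, $\xi$ is uniform on $\{0,2\}$, independently across symbols.

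The distributions $p$ and $q$ are the normalized weights. Draw independent Poisson counts with means $M$ times the $p$-weights and $M/m$ times the $q$-weights, and order the samples at random. Run the test if there are enough samples, and otherwise answer `same`. Under $P_0$, the answer is `diff` with probability at most $1/(3m)$.

Under $P_1$, Chebyshev's inequality shows that with probability at least $0.85$ there are enough samples, at most $2M$ symbols are heavy, and at least $k'/3$ symbols have $q$-weight zero. The total $p$-weight is then at most $4$. So the symbols of $q$-weight zero have $p$-probability at least $\delta/2$, and $\|p-q\|_1\ge\delta$. The answer is therefore `diff` with probability at least $0.85\cdot\frac23>\frac12$, and (4) applies.

We now bound the divergence. Let $\mathrm{poi}(\mu)$ denote the Poisson law with mean $\mu$, and put
$$x=6\delta\rho,\qquad G=\mathrm{poi}(1)\times\mathrm{poi}(1/m),\qquad Q_\xi=\mathrm{poi}(x)\times\mathrm{poi}(\xi x/m).$$
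The pairs of counts are independent across symbols. For each of the $k'$ symbols, the law is $\rho G+(1-\rho)Q_1$ under $P_0$ and $\rho G+(1-\rho)(Q_0+Q_2)/2$ under $P_1$. Summing over pairs of counts,
$$\sum\frac{Q_\xi Q_{\xi'}}G=\exp\Big((1-x)^2+\frac{(1-\xi x)(1-\xi'x)}m\Big).$$
Expanding the exponential, the $\chi^2$ divergence for one symbol is at most
$$\frac1\rho\sum\frac{\big((Q_0+Q_2)/2-Q_1\big)^2}G\le\frac e\rho\sum_{i\ge0}\frac{\Delta_i^2}{i!\,m^i},\qquad\Delta_i=\frac{1+(1-2x)^i}2-(1-x)^i.$$
Taylor's theorem gives $|\Delta_i|\le\binom i2x^2$, so this is $O(x^4/(\rho m^2))$. Summing over symbols,
$$D(P_1\|P_0)=O(\delta^4mn^3/k^2).$$
Together with (4), this completes the proof. ∎

### C. Proof of Theorem 7

For part 1, solve the $2d$ reference equations for $z$. They fail to have full rank with probability at most $2^{-d}$, and in that case answer `same`. Otherwise reject exactly when some sample of $Y^n$ violates its equation.

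For part 2, the case $n=1$ is the observation that LPN is a mixture of two subspaces [19]; other batch versions of LPN are studied in [20]. Take $mn$ LPN samples and split them into $m$ batches. Write a batch as $(V,Vz+e)$, where $V$ is a uniform $n\times d$ matrix and $e$ is the noise vector. Multiply each batch on the left by its own uniformly random invertible $n\times n$ matrix $G$.

The matrix $GV$ is uniform and independent of $(G,e)$. The vector $Ge$ is zero if $e=0$, and is uniform over nonzero vectors otherwise. Hence the new batch has law
$$(1-\sigma)\,p_z^{\,n}+\sigma\cdot\text{uniform},\qquad\sigma=\frac{1-(1-\nu)^n}{1-2^{-n}}\le\min(1,2n\nu).$$
The batches are thus distributed as streams in which each is independently an outlier with probability $\sigma$.

The expected number of outliers is at most $8dn\nu\le b/4$. So there are at most $b$ outliers with probability at least $3/4$, and with probability at least $1/2$ this holds and the detector finds them exactly. When there are at most $b$ outliers, the typical streams contain more than $2d$ noiseless equations with uniform coefficients. These determine $z$ except with probability $2^{-d}$, and Gaussian elimination finds it. ∎
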